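# THE BREAKUP OF SINGULAR ARCS INTO PULSE TRAINS IN OPTIMAL CONTROL PROBLEMS WITH SMALL TIME-DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth optimal control problems with a free terminal state, one bounded control entering linearly, and multiple state and control delays of order $\varepsilon$, which need not be commensurate. We compute the right derivative of the optimal value at $\varepsilon=0$, assuming neither uniqueness nor second-order conditions. The formula contains the ground state energy of a variational problem on the real line, governed by finitely many explicit lag coefficients. Wherever the limit control is singular and one of these coefficients is nonzero, the delayed optimal controls oscillate and do not converge strongly. We determine the oscillations in two regimes. If exactly one coefficient is nonzero and it is negative, optimal controls are asymptotically pulse trains whose on-time and off-time satisfy $\tau_{\rm on}^2+\tau_{\rm off}^2=(\text{lag})^2$. If the coefficients are positive and the nondelayed solution satisfies regularity and quadratic growth conditions, the pulse trains have an explicit period of order $\varepsilon^{2/3}$, and the value contains an explicit term of order $\varepsilon^{4/3}$. A harvesting model exhibits both regimes.

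*2020 Mathematics Subject Classification.* Primary: 49K40; Secondary: 49J45, 34K35.

*Key words and phrases.* Optimal control, multiple delays, singular arcs, sensitivity, periodic patterns.

## 1. Introduction

In models of drug therapy and harvesting the control often enters linearly. Optimal controls then combine bang arcs with singular arcs, along which an intermediate dose or effort is sustained. The same models contain delays, which are frequently neglected because they are short. Minimum Principles for delayed problems are available; cf. [5, 10, 11, 12]. They supply a switching function, but leave open how a delay changes the structure of the solution. Göllmann and Maurer [11] observed such a change numerically for an immune response model with an $L^1$-type cost. In this paper we ask what becomes of a singular arc when small delays are introduced.

The method of [11] suggests that the answer is unusual. Guinn's transformation [12] turns one delayed control into several nondelayed controls. Controls that are singular simultaneously must satisfy Goh's condition [9], which is an additional equality. Necessary conditions for singular controls with delays are studied in [13], but conditions of this kind do not tell what replaces an arc that violates them. Expansions in a small delay go back at least to Sannuti and Reddy [16], and Clarke and Wolenski [7] treat the sensitivity of the value to a delay by nonsmooth analysis. Closest to our question is the work of Bonalli, Hérissé and Trélat [6]. Under uniqueness and normality assumptions they obtain continuity of extremals with respect to the delays, with weak convergence of the controls, and strong convergence in the bang-bang case. They also give an example, with two inputs and specially chosen oscillating data, in which strong convergence fails.

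We show that this failure is systematic, and we determine the oscillations in two regimes. Our setting is a smooth problem with one control, a free terminal state and delays $\varepsilon r_i$. Section 2 associates with it finitely many *lag coefficients* $c_\ell(t)$, computed from the nondelayed state and adjoint variable. Section 3 gives the derivative of the value at $\varepsilon=0$. It also shows that a singular arc breaks up wherever some $c_\ell(t)\ne0$, and that using the nondelayed optimal control then causes a loss of first order in $\varepsilon$.

Section 4 treats a single nonzero coefficient $c_\ell<0$. A singular control with values $\hat u(t)\in(0,1)$ is then asymptotically replaced by pulses with

$$\frac{\tau_{\rm on}}{\tau_{\rm on}+\tau_{\rm off}}=\hat u(t),\qquad \tau_{\rm on}^2+\tau_{\rm off}^2=(\varepsilon\ell)^2 .$$

No other feature of the model enters this law. Section 5 treats positive coefficients under regularity and growth conditions. There the period has order $\varepsilon^{2/3}$ and is much longer than the delays. Section 6 presents an analytical example.

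Several tools come from elsewhere. Lemma 2.1 is a form of Goh's transformation; cf. [3, 9]. Young measures on a space of patterns are due to Alberti and Müller [2]. The balance behind the exponent $2/3$ is the one found by Müller [14] for phase mixtures, and Lemma 5.2 is a simple instance of the nonlocal interface limits of Alberti and Bellettini [1]. Periodic ground states have been obtained for reflection positive interactions [8]. The interaction in Section 4 has finite range, and we solve its ground state problem by an explicit calibration. Its discrete analogue without a prescribed mean is the maximum cut problem for powers of cycles, for which an upper bound is derived in [15].

## 2. Control-affine problems with multiple small time-delays in state and control

Fix $T>0$ and real numbers $0=r_0<r_1<\dots<r_d$. For small $\varepsilon\ge0$ we consider the problem $(\mathrm P_\varepsilon)$:

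$$\text{Minimize}\quad J_\varepsilon(u)=\varphi(x(T)) \tag{1}$$

subject to

$$\dot x(t)=f(\mathbf x(t))+\sum_{i=0}^d g_i(\mathbf x(t))\,u(t-\varepsilon r_i),\qquad \mathbf x(t)=(x(t-\varepsilon r_0),\dots,x(t-\varepsilon r_d)), \tag{2}$$

$$x(t)=x_0(t)\ \ (t\le0),\qquad u(t)=u_0\ \ (t<0),\qquad 0\le u(t)\le1 . \tag{3}$$

Here $x(t)\in\mathbb R^n$. A running cost that is affine in the controls can be included through an additional state variable.

**Assumption 1** (Data). *The functions $f,g_i,\varphi$ are of class $C^\infty$, $x_0$ is Lipschitz, and $u_0\in[0,1]$ is a constant. All trajectories of $(\mathrm P_0)$ exist on $[0,T]$ and lie in one compact set.*

In the proofs we cut off the data outside a large ball. The estimate (9) below shows that this does not alter $(\mathrm P_\varepsilon)$ for small $\varepsilon$.

Let $\mathcal U$ be the set of measurable functions $u:[0,T]\to[0,1]$. It is compact and metrizable in the weak-$*$ topology, whose convergence we denote by $\rightharpoonup$. Controls are extended by $u_0$ for $t<0$ and by $0$ for $t>T$. Since (2) is affine in the control, $J_\varepsilon$ is continuous on $\mathcal U$. Hence $V(\varepsilon)=\min J_\varepsilon$ is attained.

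Put $F(x)=f(x,\dots,x)$, $G_i(x)=g_i(x,\dots,x)$ and $G=\sum_iG_i$. The symbol $\partial_j$ denotes the Jacobian with respect to the $j$-th state argument, $0\le j\le d$, evaluated at $(x,\dots,x)$. We use the bracket $[X,Y]=Y'X-X'Y$. For $u\in\mathcal U$, the *nondelayed* state $x_u$ and adjoint row vector $\lambda_u$ solve

$$\dot x=F+uG,\quad x(0)=x_0(0),\qquad \dot\lambda=-\lambda(F'+uG'),\quad \lambda(T)=\varphi'(x(T)).$$

We need the following functions of $(x,\lambda)$:

$$\sigma_i=\lambda G_i,\qquad \sigma=\lambda G,\qquad R=\lambda[G,[G,F]],\qquad B_{ijk}=\lambda\,(\partial_jg_i)\,G_k .$$

The *lag coefficients* are

$$c_\ell=\sum_{r_j+r_k-r_i=\ell}B_{ijk}\;-\sum_{r_j+r_k-r_i=-\ell}B_{ijk},\qquad \ell>0. \tag{4}$$

Let $\mathcal L$ be the finite set of those $\ell$ for which $c_\ell(x,\lambda)$ does not vanish identically, and let $c=(c_\ell)_{\ell\in\mathcal L}$. A superscript $u$ indicates evaluation along $(x_u(t),\lambda_u(t))$ and is dropped when the control is clear. By the Minimum Principle, an optimal control of $(\mathrm P_0)$ equals $0$ where $\sigma>0$ and $1$ where $\sigma<0$.

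**Remark.** Let $d=1$ and $r_1=1$. For a pure state delay ($g_1=0$) the only possible coefficient is $c_1=\lambda(\partial_1g_0)G$. For a pure control delay it is Goh's bracket $c_1=\lambda[G_1,G_0]$. For constant control fields, as in the immune model of [11], the expressions (4) vanish. Thus our results do not conflict with the singular arcs computed there.

The regular part of the effect of the delays is described by

$$p=-\sum_jr_j\lambda(\partial_jf)F,\qquad q=\sum_ir_i\lambda[F,G_i]-\sum_jr_j\lambda\Big((\partial_jf)G+\sum_i(\partial_jg_i)F\Big)-\sum_\ell\ell c_\ell$$

and by the functional $\Lambda=\Lambda^0+\Lambda^1$, where

$$\begin{aligned}\Lambda^0(u)&=u_0\sum_ir_i\sigma_i^u(0)+\int_0^T(p^u+q^uu)\,dt,\\ \Lambda^1(u)&=\int_0^{r_d}\Big(\min\Big\{0,\sum_{r_i<s}\sigma_i^u(T)\Big\}-\min\{0,\sigma^u(T)\}\Big)\,ds .\end{aligned}$$

The part that is sensitive to oscillations is

$$N_\varepsilon(u)=\sum_\ell\int_0^Tc_\ell^u(t)\,n_\ell(t)\,dt,\qquad n_\ell(t)=u(t)\int_0^\ell\big(1-u(t-\varepsilon\tau)\big)\,d\tau\ge0. \tag{5}$$

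In the rest of this section, all constants are independent of $\varepsilon$ and of the controls.

**Lemma 2.1** (Goh Expansion). *For $u,\hat u\in\mathcal U$ put*

$$w(t)=\int_0^t(u-\hat u)\,ds,\qquad \gamma=\big(\|w\|_2^2+w(T)^2\big)^{1/2}.$$

*Then*

$$|x_u(t)-x_{\hat u}(t)|+|\lambda_u(t)-\lambda_{\hat u}(t)|\le C(|w(t)|+\gamma),\qquad |\Lambda(u)-\Lambda(\hat u)|\le C\gamma, \tag{6}$$

$$J_0(u)-J_0(\hat u)=\int_0^T\sigma^{\hat u}(u-\hat u)\,dt+\frac12\int_0^TR^{\hat u}w^2dt+\Omega(w,w(T))+O(\|w\|_\infty\gamma^2). \tag{7}$$

*Here $\Omega$ is a weakly sequentially continuous quadratic form on $L^2\times\mathbb R$, depending on $\hat u$, with norm at most $C$.*

*Proof.* Subtract the integral equations for the two states, and likewise for the two adjoints. The difference $u-\hat u=\dot w$ appears multiplied by a Lipschitz function. Integration by parts and Gronwall's lemma give the first estimate in (6). The second follows from the first and from

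$$\int(q^uu-q^{\hat u}\hat u)\,dt=\int(q^u-q^{\hat u})u\,dt+\int q^{\hat u}\dot w\,dt=O(\gamma).$$

Let $e^{wG}$ be the flow of $G$ and put $z=e^{-wG}(x_u)$. Then $\dot z=F_w(z)+\hat uG(z)$, where the pullback of $F$ satisfies

$$F_w=F+w[G,F]+\tfrac12w^2[G,[G,F]]+O(|w|^3).$$

Thus $z-x_{\hat u}=z_1+O(\gamma^2)$ uniformly, where $\dot z_1=(F'+\hat uG')z_1+w[G,F]$ and $z_1(0)=0$, with coefficients evaluated along $x_{\hat u}$. In particular $z_1=O(\gamma)$.

Expand $J_0(u)=\varphi(e^{w(T)G}z(T))$ to second order. Write the term $\lambda_{\hat u}(z-x_{\hat u})|_{t=T}$ as the integral of its derivative, and expand the integrand to second order. Since $\dot\sigma=\lambda[F,G]$, the linear terms are

$$\sigma(T)w(T)+\int\lambda[G,F]\,w\,dt=\int\sigma\dot w\,dt .$$

The quadratic terms are $\frac12\int Rw^2$, a quadratic form in $(z_1(T),w(T))$, and

$$\int\Big(\tfrac12\lambda(F''+\hat uG'')(z_1,z_1)+w\,\lambda[G,F]'z_1\Big)dt .$$

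The last two define $\Omega$. It is weakly sequentially continuous because $w\mapsto z_1$ is compact from $L^2$ to $C[0,T]$. The remainder is $O(\|w\|_\infty\gamma^2)$. □

Note that $u\rightharpoonup\hat u$ is equivalent to $\|w\|_\infty\to0$. So $\Lambda$ is continuous on $\mathcal U$, and $u\mapsto c^u$ is continuous into $C[0,T]$.

**Proposition 2.2** (Reduction). *Let $\tilde J_\varepsilon=J_0+\varepsilon(\Lambda+N_\varepsilon)$. For $u\in\mathcal U$ let $[u]$ be the set of controls that agree with $u$ on $[0,T-\varepsilon r_d]$. Then*

$$\Big|\inf_{[u]}J_\varepsilon-\inf_{[u]}\tilde J_\varepsilon\Big|\le C\varepsilon^2 . \tag{8}$$

*Proof.* Write $u_i(t)=u(t-\varepsilon r_i)$ within this proof, and denote the constant initial control by $u(0^-)$. Let $A_s(t)=\int_0^su(t-\varepsilon\tau)\,d\tau$, so that $u_i-u=-\varepsilon\dot A_{r_i}$. Coefficients are evaluated along $(x,\lambda)=(x_u,\lambda_u)$ and are uniformly Lipschitz in $t$.

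Let $x^\varepsilon$ solve (2)–(3), and put

$$\xi=x^\varepsilon-x,\qquad \eta=\xi+\varepsilon\sum_kG_kA_{r_k}.$$

We have $\dot\xi=\sum_iG_i(u_i-u)+O(|\xi|+\varepsilon)$. Hence $\dot\eta=O(|\eta|+\varepsilon)$ and $\eta(0)=O(\varepsilon)$, which gives

$$\xi,\ \eta,\ \dot\eta=O(\varepsilon). \tag{9}$$

For $t\ge\varepsilon r_d$, integration of (2) over $[t-\varepsilon r_j,t]$ yields

$$x^\varepsilon(t-\varepsilon r_j)-x(t)=\xi-\varepsilon\Delta_j+O(\varepsilon^2),\qquad \Delta_j=r_jF+\sum_kG_k(A_{r_j+r_k}-A_{r_k}).$$

By Taylor's formula and the adjoint equation,

$$\frac d{dt}(\lambda\xi)=\sum_i(\lambda G_i'\xi+\sigma_i)(u_i-u)-\varepsilon\sum_j\lambda\Big(\partial_jf+\sum_iu_i\,\partial_jg_i\Big)\Delta_j+O(\varepsilon^2).$$

On $[0,\varepsilon r_d]$ the same identity holds with error $O(\varepsilon)$.

Integrate over $[0,T]$ and use $J_\varepsilon(u)-J_0(u)=\lambda(T)\xi(T)+O(\varepsilon^2)$. Integration by parts and (9) give $\int\lambda G_i'\eta\,(u_i-u)\,dt=O(\varepsilon^2)$. So $\xi$ may be replaced by $-\varepsilon\sum_kG_kA_{r_k}$ on the right-hand side. We also integrate $\sigma_i(u_i-u)$ by parts, using

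$$\dot\sigma_i=\lambda[F,G_i]+u\sum_k\lambda(G_i'G_k-G_k'G_i),\qquad \lambda G_i'G_k=\sum_jB_{ijk}.$$

The result is

$$\frac{J_\varepsilon(u)-J_0(u)}\varepsilon=\sum_i\big(r_iu(0^-)\sigma_i(0)-\sigma_i(T)A_{r_i}(T)\big)+\int_0^T(I_1+I_2)\,dt+O(\varepsilon),$$

where

$$\begin{aligned}I_1&=\sum_i\lambda[F,G_i]A_{r_i}-\sum_j\lambda(\partial_jf)\Delta_j-\sum_{i,j}r_ju_i\,\lambda(\partial_jg_i)F,\\ I_2&=\sum_{i,j,k}B_{ijk}\big(-A_{r_k}(u_i-u)+u(A_{r_i}-A_{r_k})-u_i(A_{r_j+r_k}-A_{r_k})\big)\\&=\sum_{i,j,k}B_{ijk}\big(uA_{r_i}-u_iA_{r_j+r_k}\big).\end{aligned}$$

A time shift of size $O(\varepsilon)$ changes the integral of a bounded function against a Lipschitz weight by $O(\varepsilon)$. In $\int I_1$ we may therefore replace $A_s$ by $su$ and $u_i$ by $u$. This gives

$$\int I_1\,dt=\int\Big(p+qu+\sum_\ell\ell c_\ell u\Big)dt+O(\varepsilon).$$

For the same reason, $\Xi(\tau)=\int B_{ijk}\,u(t)u(t-\varepsilon\tau)\,dt$ is even up to $O(\varepsilon)$ for bounded $\tau$. With $s=r_j+r_k-r_i$, the corresponding term of $\int I_2$ equals, up to $O(\varepsilon)$,

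$$\int_0^{r_i}\Xi\,d\tau-\int_{-r_i}^{s}\Xi\,d\tau=-\operatorname{sgn}(s)\int B_{ijk}\,uA_{|s|}\,dt+O(\varepsilon).$$

Thus $\int I_2=-\sum_\ell\int c_\ell uA_\ell+O(\varepsilon)$. Since $n_\ell=u(\ell-A_\ell)$, we obtain

$$J_\varepsilon(u)=J_0(u)+\varepsilon\Big(\Lambda^0(u)+N_\varepsilon(u)-\sum_i\sigma_i(T)A_{r_i}(T)\Big)+O(\varepsilon^2). \tag{10}$$

It remains to optimize on the terminal layer. On $[u]$, the quantities $\Lambda^0,\Lambda^1,N_\varepsilon,\sigma_i(T)$ vary by $O(\varepsilon)$. By (7) and (10), there is a number $M$ such that for all $v\in[u]$

$$\begin{aligned}J_\varepsilon(v)&=M+\varepsilon\int_0^{r_d}\Big(\sum_{r_i<s}\sigma_i(T)\Big)v(T-\varepsilon s)\,ds+O(\varepsilon^2),\\ \tilde J_\varepsilon(v)&=M+\varepsilon\Lambda^1(u)+\varepsilon\int_0^{r_d}\sigma(T)\,v(T-\varepsilon s)\,ds+O(\varepsilon^2).\end{aligned}$$

Pointwise minimization and the definition of $\Lambda^1$ give (8). □

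We shall use (8) in two ways. First, $V(\varepsilon)\le\tilde J_\varepsilon(u)+C\varepsilon^2$ for every $u$. Second, an optimal control $u_\varepsilon$ can be modified on $[T-\varepsilon r_d,T]$ so that

$$\tilde J_\varepsilon(u_\varepsilon)\le V(\varepsilon)+C\varepsilon^2 . \tag{11}$$

None of the weak or $L^1$ limits considered below is affected by this modification.

## 3. Sensitivity of the optimal value and breakup of singular arcs

Let $\mathcal P$ be the space of *patterns*, that is, of measurable functions $U:\mathbb R\to[0,1]$, with its compact metrizable weak-$*$ topology. The functionals

$$Q_\ell(U)=\int_0^1\!\!\int_0^\ell U(s)\big(1-U(s-\tau)\big)\,d\tau\,ds$$

are continuous on $\mathcal P$, since weak-$*$ convergence passes to tensor products. Let $\mathcal M_m$ be the compact set of translation invariant probability measures $\nu$ on $\mathcal P$ with mean $\int\!\int_0^1U\,ds\,d\nu=m$. Define the *ground state energy*

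$$e(c,m)=\min_{\nu\in\mathcal M_m}\ \sum_\ell c_\ell\int Q_\ell\,d\nu . \tag{12}$$

Let $\mathcal U_0$ be the set of optimal controls of $(\mathrm P_0)$, and put

$$\Gamma(u)=\Lambda(u)+\int_0^Te(c^u(t),u(t))\,dt,\qquad E(u)=\{t:\ 0<u(t)<1,\ c^u(t)\ne0\}.$$

**Theorem 3.1** (Sensitivity and Breakup). *Let Assumption 1 hold.*

1. *Sensitivity Formula: As $\varepsilon\downarrow0$,*
$$V(\varepsilon)=V(0)+\varepsilon\min_{\mathcal U_0}\Gamma+o(\varepsilon). \tag{13}$$
2. *Selection: If $u_\varepsilon$ is optimal for $(\mathrm P_\varepsilon)$ and $u_\varepsilon\rightharpoonup\hat u$ along a sequence $\varepsilon\downarrow0$, then $\hat u\in\mathcal U_0$ and $\hat u$ attains the minimum in (13).*
3. *Breakup: Along such a sequence, $\liminf\int_{E'}|u_\varepsilon-\hat u|\,dt>0$ for every set $E'\subset E(\hat u)$ of positive measure. The total variation of $u_\varepsilon$ tends to infinity on every interval that meets $E(\hat u)$ in positive measure.*
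4. *First-Order Loss: If $u\in\mathcal U_0$ and $E(u)$ has positive measure, then $\liminf_{\varepsilon\downarrow0}\,(J_\varepsilon(u)-V(\varepsilon))/\varepsilon>0$.*

**Remark.** The usual sensitivity rule differentiates the cost with respect to the parameter at a frozen optimal control $u$. By part 4, this rule gives the wrong value whenever $E(u)$ has positive measure.

We prepare the proof with a lemma on (12). Let $e_L(c,m)$ be the minimum of

$$\frac1L\sum_\ell c_\ell\iint_{0<s'<s<L,\ s-s'<\ell}U(s)(1-U(s'))\,ds'\,ds$$

over all $U:[0,L]\to[0,1]$ with average $m$.

**Lemma 3.2.** *The functions $e_L$ are locally Lipschitz in $(c,m)$, uniformly in $L$, and $e_L\to e$ as $L\to\infty$. If $c\ne0$ and $0<m<1$, then*

$$e(c,m)<m(1-m)\sum_\ell\ell c_\ell . \tag{14}$$

*Proof.* The Lipschitz bound in $c$ is clear. A convex combination of $U$ with the constant $0$ or $1$ changes its average from $m$ to $m'$ at $L^1$-distance $L|m-m'|$. This gives the bound in $m$.

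Extending a minimizer periodically and averaging over its translates gives $e\le e_L+C/L$. Conversely, let $\nu$ attain (12). Fix an integer $L'$ and concatenate the restrictions to $[0,L']$ of independent patterns with law $\nu$. By the strong law of large numbers, the resulting function almost surely has asymptotic average $m$ and asymptotic energy per unit length at most $e+C/L'$. The Lipschitz bound in $m$ yields $\limsup e_L\le e+C/L'$. Let $L'\to\infty$.

The bounded function $\sum c_\ell\sin(\omega\ell)$ of $\omega>0$ has mean zero and positive mean square. Hence it is positive at some $\omega$. For small $\eta>0$, the pattern $m+\eta\cos\omega s$ has energy

$$m(1-m)\sum\ell c_\ell-\frac{\eta^2}{2\omega}\sum c_\ell\sin(\omega\ell),$$

which proves (14). □

We use the fundamental theorem on Young measures [4] in the following form. Suppose that a sequence of measurable maps $Z_\varepsilon$ from $[0,T]$ to a Polish space has tight distributions. Then there are a subsequence and a measurable family of probability measures $\nu_t$ with

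$$\liminf\int_0^T\Psi(t,Z_\varepsilon(t))\,dt\ge\int_0^T\!\!\int\Psi(t,\cdot)\,d\nu_t\,dt \tag{15}$$

for every jointly measurable $\Psi$ that is bounded below and lower semicontinuous in its second argument. If $\Psi$ is bounded and continuous in that argument, the limit exists and equality holds.

Suppose that $u_\varepsilon\rightharpoonup\hat u$ and $h=h_\varepsilon\downarrow0$. Following [2], we apply the theorem to the maps $t\mapsto U_\varepsilon^t\in\mathcal P$, where

$$U^t_\varepsilon(s)=u_\varepsilon(t+hs). \tag{16}$$

Then $\nu_t\in\mathcal M_{\hat u(t)}$ for a.e. $t$. Indeed, $\int_0^1U^t_\varepsilon\,ds$ converges weakly to $\hat u$. Invariance follows from $U_\varepsilon^t(\cdot+\theta)=U_\varepsilon^{t+h\theta}$ and the continuity of translations in $L^1$, by testing with countably many continuous functions and rational $\theta$.

*Proof of Theorem 3.1. Upper bound.* Fix $u\in\mathcal U_0$ and a large $L$. Divide $[0,T]$ into cells of length $\varepsilon L$, with left endpoints $t_i$, and one shorter remainder. Let $m_i$ be the average of $u$ on the $i$-th cell. On this cell let $v_\varepsilon$ be a rescaled minimizer for $e_L(c^u(t_i),m_i)$. On the remainder put $v_\varepsilon=u$.

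The primitive $w$ of $v_\varepsilon-u$ vanishes at all cell ends and at $T$, and $|w|\le\varepsilon L$. If a closed cell contains no zero of $\sigma=\sigma^u$, then $u$ is identically $0$ or identically $1$ on it, so $w=0$ there. Therefore

$$\Big|\int\sigma(v_\varepsilon-u)\,dt\Big|=\Big|\int\dot\sigma w\,dt\Big|\le\varepsilon L\int_{\operatorname{dist}(t,\{\sigma=0\})\le\varepsilon L}|\dot\sigma|\,dt=o(\varepsilon),$$

because $\dot\sigma=0$ a.e. on the closed set $\{\sigma=0\}$. Lemma 2.1 gives $J_0(v_\varepsilon)=V(0)+o(\varepsilon)$ and $\Lambda(v_\varepsilon)\to\Lambda(u)$.

Pairs of times in different cells contribute $O(1/L)$ to $N_\varepsilon(v_\varepsilon)$, and the cell averages converge to $u$ in $L^1$. Hence

$$\limsup N_\varepsilon(v_\varepsilon)\le\int e_L(c^u,u)\,dt+C/L .$$

Using (8) and letting $L\to\infty$, we find

$$\limsup_{\varepsilon\downarrow0}\frac{V(\varepsilon)-V(0)}\varepsilon\le\inf_{\mathcal U_0}\Gamma . \tag{17}$$

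*Lower bound.* Take any sequence of optimal controls with $\varepsilon\downarrow0$, modified so that (11) holds. Pass to a subsequence for which $u_\varepsilon\rightharpoonup\hat u$ and the patterns (16) with $h=\varepsilon$ generate $(\nu_t)$. Since $\Lambda$ and $N_\varepsilon$ are bounded, (11) and (17) imply $\hat u\in\mathcal U_0$.

The number $Q_\ell(U^t_\varepsilon)$ is the average of $n_\ell$ over $[t,t+\varepsilon]$. Consequently

$$N_\varepsilon(u_\varepsilon)\to\int_0^T\sum_\ell c^{\hat u}_\ell(t)\int Q_\ell\,d\nu_t\,dt\ \ge\ \int_0^Te(c^{\hat u},\hat u)\,dt .$$

Since $J_0(u_\varepsilon)\ge V(0)$, (11) gives $\liminf(V(\varepsilon)-V(0))/\varepsilon\ge\Gamma(\hat u)$. Together with (17) this proves parts 1 and 2. It also proves that

$$\nu_t\ \text{ attains the minimum in (12) for }(c^{\hat u}(t),\hat u(t)),\ \text{ for a.e. }t. \tag{18}$$

*Part 3.* Suppose that $u_\varepsilon\to\hat u$ in $L^1(E')$ along a subsequence. By continuity of translations, $\int_{E'}\int_{-M}^M|U_\varepsilon^t(s)-\hat u(t)|\,ds\,dt\to0$ for every $M$. Then $\nu_t$ is concentrated on the constant pattern $\hat u(t)$ for a.e. $t\in E'$. This contradicts (14) and (18). The assertion on the variation follows from Helly's theorem.

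*Part 4.* By (8) and $J_0\ge V(0)$,

$$J_\varepsilon(u)\ge V(0)+\varepsilon(\Lambda(u)+N_\varepsilon(u))-C\varepsilon^2 .$$

For fixed $u$ we have $N_\varepsilon(u)\to\int u(1-u)\sum\ell c_\ell\,dt$. Now apply (14) and (13). □

## 4. Pulse trains for a negative lag coefficient

For $0<m<1$ and $P>0$, let $\Pi_{m,P}$ be the $P$-periodic function that equals $1$ on $[0,mP)$ and $0$ on $[mP,P)$. We say that $u_\varepsilon$ is *asymptotically a pulse train on $E$ with duty cycle $m(t)$ and period $h_\varepsilon P(t)$* if, for every $M>0$,

$$\int_E\ \min_{\theta}\int_{-M}^M\big|u_\varepsilon(t+h_\varepsilon s)-\Pi_{m(t),P(t)}(s+\theta)\big|\,ds\,dt\longrightarrow0 . \tag{19}$$

Since $|U-\Pi|=U(1-\Pi)+(1-U)\Pi$ is affine in $U$, the minimum in (19) is a continuous function of the pattern. So (19) holds whenever, for a.e. $t\in E$, the Young measure $\nu_t$ of (16) is concentrated on the translates of $\Pi_{m(t),P(t)}$. Put

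$$\rho(m)=\sqrt{m^2+(1-m)^2}.$$

**Theorem 4.1** (Pythagorean Law). *Let Assumption 1 hold. Let $u_\varepsilon$ be optimal for $(\mathrm P_\varepsilon)$, with $u_\varepsilon\rightharpoonup\hat u$ along a sequence $\varepsilon\downarrow0$. Fix $\ell\in\mathcal L$ and let*

$$E_\ell=\{t:\ 0<\hat u(t)<1,\ \ c_\ell^{\hat u}(t)<0,\ \ c^{\hat u}_{\ell'}(t)=0\ \text{ for }\ell'\ne\ell\}.$$

*Then $u_\varepsilon$ is asymptotically a pulse train on $E_\ell$ with duty cycle $\hat u(t)$ and period $\varepsilon\ell/\rho(\hat u(t))$. The on-time and off-time of this pulse train satisfy*

$$\tau_{\rm on}^2+\tau_{\rm off}^2=(\varepsilon\ell)^2 .$$

*Moreover, $e(c^{\hat u},\hat u)=\ell c_\ell^{\hat u}\,(1-\rho(\hat u))$ on $E_\ell$.*

In view of (18), the theorem follows from the next proposition by rescaling the variable $s$ by $\ell$.

**Proposition 4.2.** *Let $0<m<1$ and $\nu\in\mathcal M_m$. Then*

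$$\int Q_1\,d\nu\le1-\rho(m),$$

*with equality if and only if $\nu$ is concentrated on the translates of $\Pi_{m,1/\rho(m)}$.*

*Proof.* Put $\rho=\rho(m)$ and

$$a=m/\rho,\qquad b=(1-m)/\rho,\qquad \alpha=1-a,\qquad\beta=1-b .$$

Then $a^2+b^2=1$, $\ 0<\beta<a<1$, and $\alpha m+\beta(1-m)=1-\rho$.

*Step 1: the calibration.* Define on $[0,1]$

$$\psi(y)=\begin{cases}1-\dfrac\alpha{1-y},&y\le\beta,\\[2mm] \dfrac12+\dfrac{\beta^2}{2y}-\dfrac{\alpha^2}{2(1-y)},&\beta\le y\le a,\\[2mm] \dfrac\beta y,&y\ge a,\end{cases}$$

and

$$H_1(y)=\alpha-(1-y)(1-\psi(y)),\qquad H_0(y)=\beta-y\psi(y).$$

Using $2\alpha-\alpha^2=b^2$ and $2\beta-\beta^2=a^2$, one finds the following values.

| | $y\le\beta$ | $\beta\le y\le a$ | $y\ge a$ |
|---|---|---|---|
| $H_1$ | $0$ | $\dfrac{(y-\beta)^2}{2y}$ | $y-a+\dfrac{\beta(1-y)}y$ |
| $H_0$ | $\beta-y+\dfrac{\alpha y}{1-y}$ | $\dfrac{(a-y)^2}{2(1-y)}$ | $0$ |

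The double zeros at $\beta$ and $a$ show that the three pieces of $\psi$ join to a $C^1$ function. We have $\psi'<0$ and $H_0,H_1\ge0$. Moreover, $H_1$ vanishes exactly on $[0,\beta]$, and $H_0$ exactly on $[a,1]$. Direct substitution on each interval gives

$$H_0(y)+H_1(y)+y(1-y)\psi'(y)=\operatorname{dist}(y,[\beta,a]). \tag{20}$$

On the middle interval the left-hand side is $\frac12(a^2-y)+\frac12(b^2-1+y)=0$.

*Step 2: the inequality.* For $U\in\mathcal P$ put $U_-(s)=U(s-1)$ and

$$y(s)=\int_{s-1}^sU,\qquad \zeta(s)=\iint_{s-1<s_1<s_2<s}(1-U(s_1))\,U(s_2)\,ds_1ds_2,\qquad \bar\zeta=y(1-y)-\zeta .$$

The function $\bar\zeta$ is the same integral as $\zeta$ with $U$ and $1-U$ interchanged, so $\zeta,\bar\zeta\ge0$. Almost everywhere,

$$y'=U-U_-,\qquad \zeta'=U(1-y)-(1-U_-)\,y .$$

Consider

$$D=\alpha U+\beta(1-U_-)-U(1-y)+(\psi(y)\zeta)'=UH_1+(1-U_-)H_0+\psi'\zeta\,(U-U_-).$$

Insert $U=\min(U,U_-)+(U-U_-)_+$ and $1-U_-=1-\max(U,U_-)+(U-U_-)_+$. By (20),

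$$\begin{aligned}D={}&\min(U,U_-)\,H_1+\big(1-\max(U,U_-)\big)H_0+(U-U_-)_+\operatorname{dist}(y,[\beta,a])\\&+|\psi'|\,\big(\bar\zeta\,(U-U_-)_++\zeta\,(U_--U)_+\big).\end{aligned} \tag{21}$$

Every term is nonnegative. The derivative $(\psi\zeta)'$ has mean zero under the invariant measure $\nu$. Hence

$$0\le\int\!\!\int_0^1D\,ds\,d\nu=1-\rho-\int Q_1\,d\nu .$$

The pattern $\Pi_{m,1/\rho}$ has on-time $a$ and off-time $b$, with $a+b=1/\rho>1$. The integral of $U(1-y)$ over one of its periods is

$$\int_0^a\min(b,1-s)\,ds=ab-\tfrac12(a+b-1)^2=a+b-1 .$$

So it attains the bound.

*Step 3: the case of equality.* If equality holds, then $\nu$-almost every $U$ satisfies $D=0$ a.e. on $\mathbb R$. Fix such a $U$. By (21), $y'\le0$ a.e. where $y\notin[\beta,a]$.

Suppose that $y(s_0)<\beta$. Then $y<\beta$ and $U\le U_-$ on $[s_0,\infty)$. Since $H_0>0$ there, (21) forces $U_-=1$ on this half-line. This gives $y(s_0)=1$, a contradiction. Similarly, $y(s_0)>a$ implies $y>a$ and $U\le U_-$ on $(-\infty,s_0]$. Then $H_1>0$ forces $U=0$ there, and $y(s_0)=0$. Thus $\beta\le y\le a$ everywhere.

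Call $s$ *sorted* if $\zeta(s)\bar\zeta(s)=0$. In that case $U$ is, on $(s-1,s)$, a $\{0,1\}$-valued function with exactly one jump. At almost every unsorted $s$, (21) gives $U=U_-$ and $UH_1+(1-U)H_0=0$, that is,

$$U=U_-=1,\ \ y=\beta\qquad\text{or}\qquad U=U_-=0,\ \ y=a . \tag{22}$$

On an interval of unsorted times $y$ is constant, so one of these alternatives holds throughout. Such an interval has length less than $1$, since $0<y<1$. Hence every real number lies in a window $(s-1,s)$ with $s$ sorted. It follows that $U$ is a $\{0,1\}$-valued step function with isolated jumps. All its intervals of constancy are shorter than $1$.

Translate so that a maximal off-interval is $(-b',0)$. For $0<s<1-b'$ the window contains two jumps, so (22) applies. As $U=1$ just after $0$, the first alternative holds on $(0,1-b')$. Thus $U=1$ on $(-1,-b')$ and $\beta=y(0)=1-b'$, which means $b'=b$.

For a maximal on-interval $(-a',0)$, the second alternative holds on $(0,1-a')$ and gives $a=y(0)=a'$. Hence $U$ is a translate of $\Pi_{m,1/\rho}$. □

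## 5. Pulse trains for positive lag coefficients

If all $c_\ell\ge0$, then $e(c,m)=0$, and the minimum is attained by a mixture of the constant patterns $0$ and $1$. The period is then decided at a higher order, for which we need more information on the nondelayed solution.

**Assumption 2** (Regularity and Growth). *The set $\mathcal L$ is nonempty. There are $\hat u\in\mathcal U_0$, a number $\vartheta>0$ and a finite union $S\subset(0,T)$ of open intervals with the following properties, where coefficients are evaluated along $\hat u$.*

1. *On $S$ we have $\vartheta\le\hat u\le1-\vartheta$, $R\ge\vartheta$, and $c_\ell\ge\vartheta$ for all $\ell\in\mathcal L$.*
2. *Outside $S$, the control $\hat u$ is bang-bang with finitely many switches, and $\operatorname{meas}\{t\in[0,T]\setminus S:|\sigma(t)|\le\eta\}=o(\eta^{1/3})$ as $\eta\downarrow0$.*
3. *With $\gamma$ as in Lemma 2.1, $J_0(u)-J_0(\hat u)\ge\vartheta\gamma^2$ for all $u\in\mathcal U$.*

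The inequality $R\ge\vartheta$ is the strengthened generalized Legendre–Clebsch condition. The measure condition holds if, on the closures of the bang arcs, $\sigma$ has finitely many zeros, each of order at most two. Condition 3 is quadratic growth in the norm customary for bang-singular controls; cf. [3]. By compactness, it suffices that $\hat u$ is the unique minimizer and that the growth holds for small $\|w\|_\infty$.

On $S$ we have $0=\ddot\sigma=\lambda[F,[F,G]]-R\hat u$, so $\hat u$ is Lipschitz on each singular arc. Define on $S$

$$\mu=\hat u(1-\hat u),\qquad \kappa=\frac12\sum_\ell\ell^2c_\ell,\qquad P=\Big(\frac{12\,\kappa}{R\mu^2}\Big)^{1/3}. \tag{23}$$

The number $P$ is the unique minimizer of $R\mu^2l^2/24+\kappa/l$ over $l>0$, and the minimum is $3\kappa/(2P)$.

**Theorem 5.1** (Two-Thirds Law). *Under Assumptions 1 and 2,*

$$V(\varepsilon)=V(0)+\varepsilon\Lambda(\hat u)+\varepsilon^{4/3}\int_S\frac{3\kappa(t)}{2P(t)}\,dt+o(\varepsilon^{4/3}). \tag{24}$$

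*Every family of optimal controls $u_\varepsilon$ is asymptotically a pulse train on $S$ with duty cycle $\hat u(t)$ and period $\varepsilon^{2/3}P(t)$.*

The proof uses the fact that $N_\varepsilon$ charges a fixed price for each pulse. If $U\in\mathcal P$ is a $\{0,1\}$-valued step function on $(0,1)$, let $\#(U)$ be the number of its upward jumps there. Otherwise put $\#(U)=\infty$. For $0<\delta\le1$ define

$$\Phi(\delta,U)=\frac1\delta\int_0^1U(1-y_\delta)\,ds,\qquad y_\delta(s)=\frac1\delta\int_{s-\delta}^sU,$$

and put $\Phi(0,U)=\frac12\#(U)$.

**Lemma 5.2.** *The function $\Phi$ is lower semicontinuous on $[0,1]\times\mathcal P$.*

*Proof.* It is continuous where $\delta>0$. Let $\delta_n\to0$ and $U_n\rightharpoonup U$, with $\Phi(\delta_n,U_n)$ tending to a finite limit. Let $y_n$ be the corresponding averages, with $y_n=U_n$ if $\delta_n=0$.

For $\delta_n>0$ we have $(y_n')_+\le U_n/\delta_n$. Hence in all cases the positive variation of $y_n-y_n^2/2$ on $(0,1)$ is at most $\Phi(\delta_n,U_n)$. By Helly's theorem a subsequence of $y_n$ converges pointwise, and its limit is a.e. the weak limit $U$. It follows that

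$$\int_0^1U(1-U)=\lim\int_0^1U_n(1-y_n)=0 .$$

So $U$ is $\{0,1\}$-valued and $U-U^2/2=U/2$. Lower semicontinuity of the positive variation completes the proof. □

*Proof of Theorem 5.1.* Put $h=\varepsilon^{2/3}$, so that $h^2=\varepsilon^{4/3}$ and $h^3=\varepsilon^2$.

*Step 1: upper bound.* Divide each singular arc into consecutive cells $[t_i,t_i+hP(t_i)]$, merging the remainder into the last cell. In each cell let $v=1$ on a centered subinterval and $v=0$ elsewhere, so that $v$ and $\hat u$ have the same integral over the cell. Outside $S$ put $v=\hat u$.

The primitive $w$ of $v-\hat u$ is $O(h)$ and vanishes outside $S$. On each cell except the last of an arc,

$$\int w\,dt=O(h^3),\qquad\int w^2dt=\tfrac1{12}\mu(t_i)^2(hP(t_i))^3+O(h^4).$$

Thus $w/h\rightharpoonup0$ in $L^2$ and $\Omega(w,0)=o(h^2)$. Since $\sigma=0$ on $S$, (7) gives

$$J_0(v)=V(0)+h^2\int_S\frac{R\mu^2P^2}{24}\,dt+o(h^2).$$

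Pulses and gaps are much longer than $\varepsilon$. So each pulse contributes $\varepsilon\ell^2/2$ to $\int n_\ell$, and the finitely many junctions and other switches contribute $O(\varepsilon)$. Therefore $\varepsilon N_\varepsilon(v)=h^2\int_S\kappa/P\,dt+o(h^2)$. Finally, $\varepsilon|\Lambda(v)-\Lambda(\hat u)|=O(\varepsilon h)=o(h^2)$. By (8), the inequality "$\le$" holds in (24).

*Step 2: a priori estimates.* Take any sequence of optimal controls $u=u_\varepsilon$ with $\varepsilon\downarrow0$, modified so that (11) holds. We pass to subsequences freely. By Theorem 3.1 and uniqueness, $u\rightharpoonup\hat u$, so $c^u\to c^{\hat u}$ uniformly. Put

$$\mathcal D=J_0(u)-J_0(\hat u),\qquad I=\int\sigma(u-\hat u)\,dt=\int|\sigma||u-\hat u|\,dt .$$

The growth condition and (7) give $\gamma^2+I\le C\mathcal D$.

Let $S^c=[0,T]\setminus S$. On an arc with $\hat u=0$ use $n_\ell\le\ell u$, and on an arc with $\hat u=1$ use $n_\ell\le\int_0^\ell(1-u(t-\varepsilon\tau))\,d\tau$. For every fixed $L>0$ we obtain

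$$\begin{aligned}\varepsilon\int_{S^c}n_\ell\,dt&\le C\varepsilon\int_{S^c}|u-\hat u|\,dt+C\varepsilon^2\\&\le\frac{CI}L+C\varepsilon\operatorname{meas}\{t\in S^c:|\sigma|\le L\varepsilon\}+C\varepsilon^2\le\frac{C\mathcal D}L+o(h^2),\end{aligned}$$

where $C$ is independent of $L$. Also $\varepsilon|\Lambda(u)-\Lambda(\hat u)|\le C\varepsilon\gamma\le\mathcal D/L+CL\varepsilon^2$. Thus (11) yields

$$\Big(1-\frac CL\Big)\mathcal D+\varepsilon\sum_\ell\int_Sc^u_\ell n_\ell\,dt\le V(\varepsilon)-V(0)-\varepsilon\Lambda(\hat u)+o(h^2).$$

Taking $L$ large and using Step 1, we see that $\mathcal D$, $\gamma^2$ and $\varepsilon\int_Sn_\ell$ are $O(h^2)$. Letting $L\to\infty$ afterwards gives

$$\mathcal D+\varepsilon\sum_\ell\int_Sc^{\hat u}_\ell n_\ell\,dt\le V(\varepsilon)-V(0)-\varepsilon\Lambda(\hat u)+o(h^2). \tag{25}$$

We may assume that $W_\varepsilon=w/h\rightharpoonup W$ in $L^2$ and that $W_\varepsilon(T)$ converges. As $w$ is $1$-Lipschitz with $w(0)=0$, we have $\|w\|_\infty^3\le3\|w\|_2^2$. Hence $\|w\|_\infty=O(h^{2/3})$.

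*Step 3: the cost of the oscillations of $w$.* Fix $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$. We claim that

$$\frac{\mathcal D}{h^2}\ge\frac12\int\chi^2R\,(W_\varepsilon-W)^2dt-o(1). \tag{26}$$

Take $\tilde W\in C^1[0,T]$ with $\|\tilde W-W\|_2\le1$, and put $w^\sharp=w+\chi^2(h\tilde W-w)$. Then

$$\hat u+\dot w^\sharp=(1-\chi^2)u+\chi^2\hat u+O(\chi h^{2/3}).$$

The sum of the first two terms lies in $[\vartheta\chi^2,1-\vartheta\chi^2]$. So the distance of $\hat u+\dot w^\sharp$ from $[0,1]$ is at most $(C\chi h^{2/3}-\vartheta\chi^2)_+=O(h^{4/3})$.

Let $\tilde u\in\mathcal U$ be its pointwise projection onto $[0,1]$. Then $\tilde u=u$ outside $S$, and the primitive $\tilde w$ of $\tilde u-\hat u$ satisfies, uniformly,

$$\tilde w/h=(1-\chi^2)(W_\varepsilon-W)+W+\chi^2(\tilde W-W)+o(1).$$

Optimality of $\hat u$ gives $\mathcal D\ge J_0(u)-J_0(\tilde u)$. Apply (7) to $u$ and to $\tilde u$. The linear terms coincide, because $\sigma=0$ on $S$. By $W_\varepsilon-W\rightharpoonup0$ and the weak continuity of $\Omega$,

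$$\frac{\mathcal D}{h^2}\ge\frac12\int\big(1-(1-\chi^2)^2\big)R\,(W_\varepsilon-W)^2dt-C\|\tilde W-W\|_2-o(1).$$

Since $1-(1-\chi^2)^2\ge\chi^2$ and $\tilde W$ can be taken arbitrarily close to $W$, (26) follows.

*Step 4: passage to patterns.* The maps $t\mapsto(U_\varepsilon^t,W_\varepsilon(t))\in\mathcal P\times\mathbb R$, with $U^t_\varepsilon$ as in (16), have tight distributions. Let $(\nu_t)$ be their Young measure. Locally uniformly in $t\in S$,

$$W_\varepsilon(t+h\theta)=W_\varepsilon(t)+\int_0^\theta(U_\varepsilon^t-\hat u(t))\,ds+O(h).$$

As in Section 3, it follows that for a.e. $t\in S$ the measure $\nu_t$ is invariant under the flow

$$(U,z)\mapsto(U(\cdot+\theta),Z(\theta)),\qquad Z(\theta)=z+\int_0^\theta(U-m)\,ds,\qquad m=\hat u(t). \tag{27}$$

The definitions and $h^3=\varepsilon^2$ give

$$\frac\varepsilon{h^2}\int_0^1n_\ell(t+hs)\,ds=\ell^2\,\Phi(\varepsilon\ell/h,U_\varepsilon^t).$$

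Multiply by $\chi^2c_\ell^{\hat u}$ and integrate. Since $\varepsilon\int_Sn_\ell=O(h^2)$, we get

$$\frac\varepsilon{h^2}\int_Sc^{\hat u}_\ell n_\ell\,dt\ge\ell^2\int\chi^2c^{\hat u}_\ell\,\Phi(\varepsilon\ell/h,U_\varepsilon^t)\,dt-o(1).$$

Apply (15) here, with $\varepsilon\ell/h\to0$ as an additional coordinate; this is allowed by Lemma 5.2. Apply (15) also to (26), and let $\chi\uparrow1$ on $S$. From (25) we obtain

$$\liminf\frac{V(\varepsilon)-V(0)-\varepsilon\Lambda(\hat u)}{h^2}\ge\int_S\Big(\frac R2\int(z-W(t))^2d\nu_t+\kappa\,\omega(t)\Big)dt, \tag{28}$$

where $\omega(t)=\int\#(U)\,d\nu_t$.

*Step 5: the optimal pattern.* By Step 1, $\omega(t)<\infty$ for a.e. $t\in S$. Fix such a $t$ at which $\nu_t$ is invariant under (27). Then $\nu_t$-almost every $U$ is a $\{0,1\}$-valued step function on $\mathbb R$. The expected number of upward jumps in an interval of length $L$ is $\omega L$.

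Let $\eta\ge0$ be continuous with compact support and integral $1$. Since $Z'=U-m$,

$$\Big|\int_0^L\eta(Z)(U-m)\,ds\Big|\le1 .$$

Each on-interval contributes at most $1$ to $(1-m)\int_0^L\eta(Z)U\,ds$. Combining the two facts,

$$m(1-m)\int_0^L\eta(Z)\,ds\le2+\text{number of upward jumps in }(0,L).$$

Take expectations, divide by $L$ and let $L\to\infty$. This gives $\mu\int\eta(z)\,d\nu_t\le\omega$. Hence $\omega>0$, and the law of $z$ has a density bounded by $\omega/\mu$.

Among such laws, the second moment about $W(t)$ is minimized precisely by the uniform law on the interval of length $\mu/\omega$ centered at $W(t)$. So the integrand in (28) is at least

$$\frac{R\mu^2}{24\,\omega^2}+\kappa\omega\ \ge\ \frac{3\kappa}{2P}.$$

Together with Step 1 this proves (24), and equality holds throughout for a.e. $t\in S$.

Equality means that $\omega=1/P$ and that $z$ lies almost surely in a fixed interval of length $\mu P$. By invariance and continuity, so does $Z(\theta)$ for all $\theta$. The slopes of $Z$ are $1-m$ and $-m$. Hence on-intervals have length at most $mP$, and off-intervals have length at most $(1-m)P$.

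Every interval $(\theta,\theta+P]$ therefore contains an upward jump. The expected number of such jumps is $\omega P=1$. So almost surely there is exactly one, for all rational $\theta$. Consecutive upward jumps are thus exactly $P$ apart, and $U$ is a translate of $\Pi_{m,P}$. This gives (19) along a subsequence of an arbitrary sequence, and hence for the whole family. □

**Remark.** The convergence (19) is in $L^1$ on the scale of one period. It does not exclude further switches or singular pieces that occupy a vanishing fraction of a period. Theorems 4.1 and 5.1 therefore make no claim on the exact number of switching times.

## 6. Analytical example

We consider a logistic stock $x$ harvested with effort $u$. Its depletion is proportional to the delayed stock. The revenue depends on the present and the delayed stock, with a weight $\theta\in[0,1]$:

$$\text{Minimize}\quad\Psi(x(T))+\int_0^Tu(t)\big(1-2\theta\,x(t-\varepsilon)-2(1-\theta)\,x(t)\big)\,dt$$

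subject to

$$\dot x(t)=x(t)(1-x(t))-u(t)\,x(t-\varepsilon),\qquad x(t)=\tfrac34\ \ (t\le0),\qquad0\le u\le1 .$$

The terminal cost is $\Psi(x)=\log x-2x+(x-\frac34)^2$. Nondelayed trajectories stay in a compact subset of $(0,1]$. So Assumption 1 holds after modifying $\Psi$ away from that set.

For $\varepsilon=0$ the problem does not depend on $\theta$. Substituting $u=1-x-\dot x/x$ gives

$$J_0(u)=V(0)+2\int_0^T(x-\tfrac34)^2dt+(x(T)-\tfrac34)^2,\qquad V(0)=\log\tfrac34-\tfrac32-\tfrac T8 .$$

The unique optimal control is the singular control $\hat u\equiv\frac14$. Since

$$w(t)=-\int_0^t(x-\tfrac34)\,ds-\log\tfrac{4x(t)}3,$$

the growth condition of Assumption 2 holds.

In Mayer form we have $F=(x(1-x),0)$ and $G=(-x,1-2x)$, so that $[G,[G,F]]=(-x^2,6x^2-2x)$. Along the optimal solution,

$$\lambda=(-\tfrac23,1),\qquad R=\tfrac94,\qquad c:=c_1=\tfrac{3\theta-1}2,\qquad p=0,\qquad q=-\tfrac34c,\qquad\Lambda(\hat u)=-\tfrac3{16}cT .$$

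The constant effort $\frac14$ keeps $x\equiv\frac34$ for every delay. Hence $J_\varepsilon(\hat u)=V(0)$, and the frozen-control rule predicts that the delay has no first-order effect. The actual behavior is as follows.

*The case $\theta<\frac13$.* Here $c<0$ and $\rho(\frac14)=\sqrt{10}/4$. Theorems 3.1 and 4.1 give

$$V(\varepsilon)=V(0)-\frac{13-4\sqrt{10}}{16}\,|c|\,T\varepsilon+o(\varepsilon).$$

Optimal controls are asymptotically pulse trains with on-time $\varepsilon/\sqrt{10}$ and off-time $3\varepsilon/\sqrt{10}$, whatever the value of $\theta<\frac13$.

*The case $\theta>\frac13$.* Here $c>0$, and Assumption 2 holds with $S=(0,T)$, $\mu=\frac3{16}$ and $\kappa=c/2$. Theorem 5.1 gives

$$V(\varepsilon)=V(0)-\frac3{16}\,cT\varepsilon+\frac9{128}(4c)^{2/3}\,T\varepsilon^{4/3}+o(\varepsilon^{4/3}).$$

Optimal controls are asymptotically pulse trains with duty cycle $\frac14$ and period $\frac83(4c)^{1/3}\varepsilon^{2/3}$.

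## 7. Conclusion

For smooth control-affine problems with one bounded control and a free terminal state, we have determined the first-order effect of arbitrary small state and control delays on the optimal value. The lag coefficients (4) are computed from the nondelayed solution alone. Where one of them is nonzero, a singular arc of the limit control is approached only weakly. Oscillations in a computed solution of such a delayed problem thus need not be an artifact of the discretization.

A single negative coefficient produces pulses on the scale of the delay that obey $\tau_{\rm on}^2+\tau_{\rm off}^2=(\varepsilon\ell)^2$. Under Assumption 2, positive coefficients produce pulses with period of order $\varepsilon^{2/3}$. For one pure state delay or one pure control delay, these are the two possible signs.

For several nonzero coefficients that are not all positive, Theorem 3.1 and (18) reduce the description of the optimal controls to problem (12), which we have not solved explicitly. Several controls, terminal constraints and mixed control-state constraints are not treated here.
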